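# Limits on the Entrywise Stability of Canonical Scaling and Unit-Consistent Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Uhlmann complete a positive $d$-dimensional tensor by rescaling its $k$-dimensional subtensors to a canonical form. We ask how stable such a form can be. Its *sensitivity* is the factor by which it can magnify relative errors, that is, its Lipschitz constant in the maximum norm on logarithms of entries. Every pattern of known entries in an $n\times n$ matrix admits a canonical form of sensitivity $O(\log n)$. We prove that tensors behave differently. For every fixed $d\ge3$ and $1\le k<d$, there are patterns of side $n$ on which every canonical form, linear or not, has sensitivity $\Omega(\sqrt{n^{d-k}/\log n})$. This is optimal up to the factor $\sqrt{\log n}$. Up to logarithmic factors, the same worst-case bound holds for the distortion of any polynomial-size family of scale-invariant features.

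We then consider the recommender setting of $k=d-1$ and full support. There the worst-case sensitivity of the Nguyen–Uhlmann completion is $\Theta(\sqrt n)$ for matrices, and is $n$ up to logarithmic factors for $d\ge3$. The optimum over all unit-consistent completions is exactly $(d+1)/(d-1)$, and a rule with the consensus ordering property attains it.

## 1 INTRODUCTION

A canonical form removes the arbitrary units from a data set by selecting one representative among all its rescalings. Nguyen and Uhlmann [17, 18], extending a matrix scaling of Rothblum and Zenios [21], select the representative whose known entries have product 1 in every $k$-dimensional subtensor. This gives a completion method that is unit-consistent (UC) and, for $k=d-1$, respects unanimous rankings. It also gives a way to make a blackbox method unit-consistent [20]. The construction is the same for tensors as for matrices.

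Data are inexact, so the selected representative should also change little when the data change little. Sensitivity to discretized ratings is raised as a concern in [18], and it motivates the shift-consistent variant in [19]. Neither paper bounds it. We bound it for their canonical form and for every possible replacement.

For matrices, the question belongs to the theory of flows in graphs. Least-squares completion weights the known entries by an electrical flow, and its behavior under random noise is understood [3, 13]. Worst-case errors are governed by the $\ell_1$ norm of that flow, which is studied in oblivious routing [12, 22]. The best canonical form corresponds to a minimal projection onto the cycle space. In the worst case its norm is $\Theta(\log n)$, by tree embeddings [7, 10] and the example of the hypercube [4]. Stability of canonical forms and invariant features has also been studied for other group actions [2, 6]. We know of no earlier lower bound for tensor scaling beyond the logarithmic one for matrices.

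Our first contribution is a lower bound for all canonical forms of tensors. The rescalings form a space of dimension $O(n^{d-k})$, so the Kadec–Snobar theorem [11] gives sensitivity $O(n^{(d-k)/2})$ without using any tensor structure. We show that for every $d\ge3$ and every $k$, tensor structure saves at most a factor $O(\sqrt{\log n})$ in the worst case. Replacing the canonical form by polynomially many invariant features saves only further logarithmic factors. For $k=d-1$, a weaker polynomial bound holds even for random patterns with a sufficiently large constant number of entries per slice.

Our second contribution concerns recommender systems (RS) with $k=d-1$ under the full support assumption of [18]. Constant sensitivity is then possible, but the unit-product form does not achieve it. For matrices, the usual Cauchy–Schwarz estimate for electrical flows gives $O(n)$, and we show that the true worst case is $\Theta(\sqrt n)$.

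| Worst-case sensitivity | $d=2$ | fixed $d\ge3$ |
|---|---|---|
| Best canonical form, arbitrary pattern | $\Theta(\log n)$ (known) | $\Omega(\sqrt{n^{d-k}/\log n})$ and $O(\sqrt{n^{d-k}})$ |
| Completion of [18], full support, $k=d-1$ | $\Theta(\sqrt n)$ | $\Omega(n/\log^5n)$ and $O(n)$ |
| Best UC completion, full support, $k=d-1$ | $3$ | $(d+1)/(d-1)$ |

Section 2 describes the problem informally. Section 3 gives the lower bounds for canonical forms, and Section 4 treats completion. Sections 5 and 6 discuss scope and open questions. The longer proofs are in the appendices.

## 2 RECOMMENDER SYSTEMS

Suppose that Carol raises all her ratings by 1%. A UC system treats this as a change of units, and nobody else's predictions move. Now suppose that every rating in the system moves by at most 1%, some up and some down. Unit consistency says nothing about this change. A method of sensitivity $L$ may respond by multiplying an output by $1.01^L$.

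In a user–product matrix, each rating links two scale factors, so scale factors can be compared along paths. Averaging over suitable trees keeps those paths short. If ratings also have a context, such as the time of day, then each rating links three scale factors. Such links can express any sparse integer linear system. We use them to express a system whose solutions are all spread over many entries. On the resulting pattern, any choice of units must combine many small errors into a large one.

## 3 CANONICAL SCALING FRAMEWORK

### 3.1 Definitions

We use the following notation. Implied constants depend only on $d$ unless stated otherwise.

1. The integers $1\le k<d$ are fixed, and $r=d-k$. A *subtensor* of $[n]^d$ is obtained by fixing $r$ coordinates. It is a *slice* if $r=1$ and a *line* if $k=1$.
2. A *pattern* $\sigma\subseteq[n]^d$ is a set of known entries, and $\overline\sigma$ is its complement. Positive data $A$ are represented by $a=\log A\in\mathbb R^\sigma$.
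3. $V$ is the span of the indicator functions of the subtensors, and $V_\sigma$ is its restriction to $\sigma$. Rescaling subtensors adds an element of $V_\sigma$ to $a$.
4. $Z_\sigma=V_\sigma^\perp$ consists of the arrays on $\sigma$ that sum to zero in every subtensor. The orthogonal projection onto $Z_\sigma$ is $\Pi_\sigma$.

Norms and inner products of arrays are taken over $\sigma$ unless another domain is clear.

*Definition 3.1 (Canonical Form).* A canonical form on $\sigma$ is any map $S:\mathbb R^\sigma\to\mathbb R^\sigma$ such that
$$S(a)-a\in V_\sigma\quad\text{and}\quad S(a+v)=S(a)\qquad\text{for all }a\in\mathbb R^\sigma,\ v\in V_\sigma .$$

The canonical scaling algorithm (CSA) computes the form $S=\Pi_\sigma$ [18, Appendix C].

*Definition 3.2 (Sensitivity).* The sensitivity of a map $F$ is the least $L\in[0,\infty]$ such that $\|F(a)-F(b)\|_\infty\le L\|a-b\|_\infty$ for all $a\ne b$. Its sensitivity on a set is that of its restriction to the set.

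### 3.2 Reduction to Linear Projections

The passage from Lipschitz to linear projections is classical [15], as is the use of the trace to bound their norms.

**LEMMA 3.3.** *Suppose that numbers $\beta_x\ge0$ satisfy $|z(x)|\le\beta_x\|z\|_1$ for all $z\in Z_\sigma$ and $x\in\sigma$. If a canonical form has finite sensitivity $L$ on a nonempty open set, then*
$$\dim Z_\sigma\le L\sum_{x\in\sigma}\beta_x .$$

PROOF. By Rademacher's theorem, the form has a derivative $T$ at some point of the set. Its $\ell_\infty$ operator norm is at most $L$. By Definition 3.1, $T$ vanishes on $V_\sigma$ and $T-I$ has range in $V_\sigma$. Hence $Q=T^{\mathsf T}$ has range in $Z_\sigma$ and fixes $Z_\sigma$ pointwise. Every column of $Q$ lies in $Z_\sigma$ and has $\ell_1$ norm at most $L$. Therefore $\dim Z_\sigma=\operatorname{tr}Q\le L\sum_x\beta_x$. □

### 3.3 Special Case $d=2$

We record the known matrix bound for comparison.

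**OBSERVATION 3.4.** *Every $n\times n$ pattern has a canonical form of sensitivity $O(\log n)$.*

PROOF. View $\sigma$ as a bipartite graph directed from rows to columns, so that $V_\sigma$ is the space of gradients. Treat each component separately. By [7, 10], there is a random tree on its vertex set, with edges weighted by graph distance, in which any two adjacent vertices of the graph have expected distance $O(\log n)$. Replace the tree edges by shortest paths, and integrate $a$ along them from a root to obtain a potential. Let $Pa$ be the expected gradient of this potential. Then $P$ is a projection onto $V_\sigma$ of norm $O(\log n)$, and we take $S=I-P$. □

### 3.4 Lower Bound for Tensors

**THEOREM 3.5 (CANONICAL FORMS).** *Let $d\ge3$ and $1\le k<d$.*

1. *Every pattern has a canonical form of sensitivity $O(n^{r/2})$.*
2. *For all large $n$ there is a pattern with $O(n^r)$ entries on which every canonical form has sensitivity $\Omega(\sqrt{n^r/\log n})$ on every nonempty open set.*

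Thus the instability occurs near every tensor with this pattern. The proof uses the following lemma, which is proved in Appendix A.

**LEMMA 3.6 (ENCODING).** *Let $d\ge3$ and $1\le k<d$. For every $\Delta$ there is a constant $C=C(d,\Delta)$ with the following property. Let $B$ be an integer matrix with $N$ columns whose rows and columns have $\ell_1$ norm at most $\Delta$, and let $n\ge CN^{1/r}$. Then there are a pattern $\sigma\subseteq[n]^d$, signs $\varepsilon:\sigma\to\{\pm1\}$, and a surjection $j:\sigma\to[N]$ with fibers of size at most $C$, such that*
$$Z_\sigma=\{\,x\mapsto\varepsilon(x)\,y_{j(x)}\ :\ By=0\,\}.$$

PROOF OF THEOREM 3.5. The Kadec–Snobar theorem [11] says that a $q$-dimensional subspace of a normed space is the range of a projection $P$ of norm at most $\sqrt q$. Apply it to $V_\sigma$, which has dimension at most $\binom dr n^r$, and take $S=I-P$. This proves (1).

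For (2), let
$$W=\frac12\begin{pmatrix}-1&-1&-1&-1\\ 1&-1&-1&1\\ 1&1&-1&-1\\ 1&-1&1&-1\end{pmatrix}.$$
This matrix is orthogonal and satisfies $W+W^{\mathsf T}=-I$. Hence $W^2=W^{\mathsf T}$ and $W^3=I$. In particular, all entries of both $W$ and $W^2$ are $\pm\frac12$.

Let $m=4^\ell$ and identify $\mathbb R^m$ with $(\mathbb R^4)^{\otimes\ell}$. Let $U_t$ act as $W$ on factor $t\bmod\ell$ and as the identity on the other factors. Consider the cyclic system
$$2y_{t+1}=2U_ty_t,\qquad y_t\in\mathbb R^m,\quad t\in\mathbb Z/3\ell\mathbb Z .\tag{1}$$
It has $N=3\ell m$ unknowns and integer coefficients, and it satisfies the hypothesis of Lemma 3.6 with $\Delta=6$. One trip around the cycle applies $W^3=I$ to every factor. The solution space therefore has dimension $m$.

If $\ell\le s<2\ell$, a product of $s$ consecutive matrices $U_t$ applies $W$ or $W^2$ to every factor. All its entries are thus $\pm m^{-1/2}$, and every solution satisfies
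$$\|y_t\|_\infty\le m^{-1/2}\|y_{t-s}\|_1 .$$
Averaging over the $\ell$ values of $s$ gives
$$\|y\|_\infty\le\frac{\|y\|_1}{\ell\sqrt m}.\tag{2}$$

Encode (1) by Lemma 3.6. The encoding only repeats coordinates and changes signs, so (2) holds for every element of $Z_\sigma$. Also $\dim Z_\sigma=m$ and $|\sigma|\le3C\ell m$. Lemma 3.3 gives
$$m\le L\cdot\frac{3C\ell m}{\ell\sqrt m},\qquad\text{so}\qquad L\ge\frac{\sqrt m}{3C}.$$
Take the largest $\ell$ with $C(3\ell4^\ell)^{1/r}\le n$. Then $m=\Theta(n^r/\log n)$, which proves (2). □

The bound persists if the known entries are required to determine the scaling of every absent entry. Suppose some $v\in V$ vanishes on $\sigma$ but not at $x$. After $x$ is added to the pattern, every element of $Z_\sigma$ vanishes at $x$, and we may take $\beta_x=0$. Repeating this makes the restriction $V\to V_\sigma$ injective without changing the bound.

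### 3.5 Scale-Invariant Features

A blackbox could be given other invariant features in place of a rescaled tensor, such as logarithms of cross-ratios. To measure how faithfully they represent the data, let
$$\delta(a,b)=\min_{v\in V_\sigma}\|a-b-v\|_\infty$$
be the distance between $a$ and $b$ under the best choice of units. A map $F:\mathbb R^\sigma\to\mathbb R^M$ has *distortion at most $D$* if
$$\delta(a,b)\le\|F(a)-F(b)\|_\infty\le D\,\delta(a,b)\qquad\text{for all }a,b.$$
A canonical form of sensitivity $L$ is such a map, with $M=|\sigma|$ and $D=L$.

**THEOREM 3.7 (INVARIANT FEATURES).** *Let $d\ge3$ and $1\le k<d$. For all large $n$ there is a pattern on which every map into $\mathbb R^M$ of distortion at most $D$ satisfies*
$$D^2\log(2M)=\Omega(n^r/\log^3n).$$

The proof is in Appendix B. On this pattern, polynomially many features have distortion $\Omega(n^{r/2}/\log^2n)$, and constant distortion requires $\exp(\Omega(n^r/\log^3n))$ features.

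### 3.6 Random Patterns

Polynomial lower bounds do not require a designed pattern.

**THEOREM 3.8 (RANDOM PATTERNS).** *Let $d\ge3$, $k=d-1$, and $2d\le t\le n^{d-1}$. Let each entry be known independently with probability $t/n^{d-1}$. With probability $1-o(1)$ as $n\to\infty$, every canonical form has sensitivity at least*
$$\frac{(d-1)^h}{9},\qquad\text{where }h=\left\lfloor\frac{\log n}{4\log(dt)}\right\rfloor .$$

The proof is in Appendix C. Here $t$ is the expected number of known entries per slice. The bound is $n^{\Omega(1)}$ for constant $t$, and $n^{\Omega(1/\log\log n)}$ for polylogarithmic $t$.

## 4 APPLICATION TO RECOMMENDER SYSTEMS

In this section $k=d-1$, so $V$ consists of the functions $f(x)=\sum_if_i(x_i)$. We recall three notions from [18].

*Definition 4.1.*

1. A pattern has *full support* if every $x\in\overline\sigma$ has an *opposite corner*. This is a point $y$ with $y_i\ne x_i$ for all $i$, such that all vertices of the box $\prod_i\{x_i,y_i\}$ except $x$ are known.
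2. A completion rule $R:\mathbb R^\sigma\to\mathbb R^{\overline\sigma}$ is *unit-consistent* if $R(a+v|_\sigma)=R(a)+v|_{\overline\sigma}$ for all $v\in V$.
3. Suppose two parallel slices have the same nonempty set of known positions, and one is strictly larger at all of them. A rule satisfies *consensus ordering* if it always preserves that strict inequality at the absent positions.

Write $x^i$ for $x$ with its $i$th coordinate replaced by $y_i$. Every $f\in V$ satisfies
$$f(x)=\frac{f(x^1)+\dots+f(x^d)-f(y)}{d-1}.\tag{3}$$
Under full support, each element of $V_\sigma$ therefore extends uniquely to an element of $V$. A canonical form $S$ *induces* the completion that extends $a-S(a)$. The tensor completion algorithm (TCA) of [18] is induced by $\Pi_\sigma$. It predicts with the least-squares fit $f_a\in V$ to $a$.

### 4.1 Sensitivity of the Unit-Product Completion

**THEOREM 4.2 (SENSITIVITY OF TCA).** *The largest sensitivity of TCA over fully supported patterns in $[n]^d$ is $\Theta(\sqrt n)$ if $d=2$. For fixed $d\ge3$, it is $\Omega(n/\log^5n)$ and $O(n)$.*

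The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

**COROLLARY 4.3.** *There are fully supported $n\times n$ matrices with all known ratings in $\{4,5\}$ for which TCA predicts a rating of $\exp(\Omega(\sqrt n))$. On fully supported matrices with ratings in $[1,5]$, every prediction is at most $\exp(O(\sqrt n))$.*

PROOF. The logarithm of a prediction is $\sum_e\theta_ea_e$, where $\sum_e\theta_e=1$. The sensitivity is the largest value of $\|\theta\|_1$ over absent entries. Using rating 5 where $\theta_e>0$ and rating 4 elsewhere gives the prediction $\sqrt{20}\,(5/4)^{\|\theta\|_1/2}$. Ratings in $[1,5]$ give at most $5^{\|\theta\|_1}$. □

### 4.2 Other Normalizations

TCA rests on the principle that filling the absent entries of a canonical tensor with 1 leaves it canonical. Other normalizations share this principle, such as making the arithmetic mean of each slice equal to 1. No smooth, symmetric normalization of this kind improves on TCA.

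**THEOREM 4.4.** *Let $S_*$ be a canonical form on the full pattern $[n]^d$ that is differentiable at $0$ and commutes with relabeling the indices in each direction. Let $S$ be a canonical form on a fully supported pattern $\sigma$, Lipschitz near $0$, with $S(0)=0$. Suppose that every $S(a)$, extended by zeros, is fixed by $S_*$. Then the completion induced by $S$ has sensitivity at least that of TCA on $\sigma$.*

PROOF. Under permutations, $\mathbb R^n$ splits into the constants and their orthogonal complement. The $2^d$ tensor products of these spaces are pairwise nonisomorphic irreducible representations of the relabeling group, and $V$ is a sum of some of them. Let $T$ be the derivative of $S_*$ at $0$. Then $I-T$ is an equivariant projection onto $V$, so it vanishes on $V^\perp$. Thus $T$ is the orthogonal projection onto $V^\perp$.

Fix $a$, and let $b_t$ be $S(ta)/t$ extended by zeros. It is bounded as $t\to0$, and
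$$b_t=S_*(tb_t)/t=Tb_t+o(1).$$
Every limit point therefore lies in $V^\perp$ and is supported on $\sigma$, where it differs from $a$ by an element of $V_\sigma$. Hence $S(ta)/t\to\Pi_\sigma a$. The induced rule $R$ has $R(0)=0$ and $R(ta)/t\to f_a|_{\overline\sigma}$, which proves the claim. □

### 4.3 An Optimal Rule with Consensus Ordering

The following rule averages (3) over all available boxes. For matrices it is the weighted Slope One predictor of Lemire and Maclachlan [14], applied to logarithms.

---
**ALGORITHM 1:** Box completion

**Input:** $a\in\mathbb R^\sigma$, with $\sigma$ fully supported.

- **Step 1: Completion.** Set $\hat a=a$ on $\sigma$. For $x\in\overline\sigma$, let $\hat a(x)$ be the average of $\big(\sum_ia(x^i)-a(y)\big)/(d-1)$ over all opposite corners $y$.
- **Step 2: Scale factors.** Let $\mu_i(j)$ be the mean of $\hat a$ on the slice $x_i=j$, and let $\mu$ be its overall mean. Set $f(x)=\sum_i\mu_i(x_i)-(d-1)\mu$.

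**Output:** $\hat a$ and $f$.

---

**THEOREM 4.5 (OPTIMAL SENSITIVITY).** *Let $\sigma\ne[n]^d$ be fully supported.*

1. *Every UC completion on $\sigma$ has sensitivity at least $(d+1)/(d-1)$.*
2. *The rule $a\mapsto\hat a|_{\overline\sigma}$ is UC, satisfies consensus ordering, and attains this bound.*
3. *The map $a\mapsto a-f|_\sigma$ is a canonical form. It and its induced completion have sensitivity less than $6d$, and that completion satisfies consensus ordering.*

PROOF. For (1), fix $x\in\overline\sigma$ and put $g(y)=\frac{d+1}2-|\{i:y_i\ne x_i\}|$. Then $g\in V$ and $|g|\le\frac{d-1}2$ on $\sigma$. Adding $g$ to the data changes a UC prediction at $x$ by $\frac{d+1}2$.

For (2), unit consistency follows from linearity and (3). The coefficients in (3) have $\ell_1$ norm $(d+1)/(d-1)$. Now let slices $j$ and $j'$, say in direction $d$, have the same known positions, with slice $j'$ strictly larger there. Let $(\alpha,j)$ be absent. For any opposite corner $y$, the entry $(\alpha,y_d)$ is known, so $y_d\notin\{j,j'\}$. Consequently $(\alpha,j)$ and $(\alpha,j')$ have the same opposite corners. For each of them, the two estimates differ by
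$$\frac1{d-1}\sum_{i<d}\big(a(\alpha^i,j')-a(\alpha^i,j)\big)>0 .$$

For (3), Step 2 is a linear projection onto $V$ of norm at most $2d-1$. So $a\mapsto f$ has norm at most $3(2d-1)$ and reproduces every element of $V$. This gives a canonical form and both bounds. Finally, $f(\alpha,j')-f(\alpha,j)=\mu_d(j')-\mu_d(j)$, which is positive by (2). □

Both completions are UC, so both have the scale-fairness property of [18].

*4.3.1 Time Complexity.* Enumerating boxes takes $O(n^{2d})$ time. The completion $f$ is then stored in $O(n)$ numbers and answers a query in $O(1)$ time. We do not obtain linear preprocessing time.

## 5 CONSIDERATIONS ON THE MEASURE OF STABILITY

Our bounds concern the worst entry under the worst perturbation. In the Euclidean norm, $\Pi_\sigma$ is nonexpansive, so an average error measure can hide the effect. The maximum norm is the relevant one when a guarantee must hold for each individual user.

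Theorems 3.5 and 4.2 describe different obstacles. The first applies to every canonical form, on patterns that necessarily lack full support. The second applies under full support, and Algorithm 1 avoids it.

All the theorems are statements about the additive data $a$. They therefore apply equally to the shift-consistent framework of [19], with absolute errors in place of relative ones.

## 6 DISCUSSION AND FUTURE WORK

Existence and uniqueness of the unit-product form pass from matrices to tensors unchanged, but the attainable stability does not. In every format with $d\ge3$, the worst case is nearly that of an arbitrary subspace with the dimension of the scaling space. For slice scalings, full support removes this obstacle if the normalization is chosen to exploit it.

The logarithmic gaps in Theorem 3.5 and in the tensor case of Theorem 4.2 remain open, as does the correct exponent for random patterns. It would also be useful to obtain the guarantees of Theorem 4.5(3) with preprocessing time linear in $|\sigma|$.

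## APPENDICES

## A PROOF OF THE ENCODING LEMMA

Linear equations are encoded by punctured spheres in work of Ding, Kyng, Probst Gutenberg and Zhang [5]. Compressing a bounded-degree complex with the local lemma is an idea of Newman [16]. We adapt both to tensor patterns. Constants in this appendix may depend on $\Delta$.

**Step 1: the case $d=r+1$ with $r\ge2$.** At first we allow arbitrarily many indices. For each nonzero row $i$ of $B$, take an oriented $(r-1)$-sphere $\Sigma_i$. These spheres are disjoint. For each column $j$, take an oriented $r$-sphere with $\sum_i|B_{ij}|$ disjoint holes, and call it piece $j$. It is connected because $r\ge2$. Glue $|B_{ij}|$ of its boundary components to $\Sigma_i$, preserving orientation if $B_{ij}>0$ and reversing it otherwise.

Triangulate the pieces compatibly, and finely enough that the gluing gives a simplicial complex. There are finitely many types of piece, so $O(1)$ simplices per piece suffice. Then take the barycentric subdivision. Its vertices have $r+1$ colors, and each $r$-simplex has one vertex of each color. Each vertex lies in $O(1)$ simplices, because at most $\Delta$ boundary components meet any $\Sigma_i$.

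Use the colors as directions, the vertices as indices, and the $r$-simplices as known entries. The nonempty lines correspond to the $(r-1)$-simplices. Orient all simplices by the order of the colors. The sign of a face in a boundary then depends only on its missing color. Thus $Z_\sigma$ is the space of real $r$-cycles.

A chain has zero boundary on the interior faces of piece $j$ exactly when it is a multiple $y_j$ of the fundamental chain on that piece. If this holds for every $j$, its boundary is $\sum_i(By)_i[\Sigma_i]$. This gives the required description of $Z_\sigma$.

**Step 2: the other formats.** For $(d,r)=(3,1)$, start from $(3,2)$ and replace each triangle by the triple of its edges. The new slices are the old lines, so $Z_\sigma$ is unchanged.

To pass from $(d,r)$ to $(d+1,r)$, repeat the last coordinate of every entry. Fixing $r$ new coordinates fixes either $r$ or $r-1$ old ones. All old constraints occur, and constraints of the second kind are sums of old constraints. Again $Z_\sigma$ is unchanged.

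These operations reach every format with $d\ge3$. The pattern has $O(N)$ entries, and each index occurs in $O(1)$ of them.

**Step 3: reducing the side length.** Map every index independently and uniformly to $[n]$. For each set of $r$ directions, and each two distinct $r$-tuples occurring in those directions, call it a bad event if their images coincide.

If the tuples share no index, the event has probability $n^{-r}$. Each index is involved in $O(N)$ such events. Otherwise the probability is at most $1/n$, and each index is involved in $O(1)$ such events. The events sharing an index with a given event, itself included, thus have total probability $O(Nn^{-r}+1/n)$. This is at most $1/4$ when $n\ge CN^{1/r}$ and $C$ is large.

Under this condition, the asymmetric Lovász local lemma [1], with weights equal to twice the probabilities, gives a map with no bad event. It keeps distinct entries distinct and distinct nonempty subtensors distinct. It therefore preserves $Z_\sigma$. □

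## B PROOF OF THE BOUND FOR INVARIANT FEATURES

We use a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [8, Theorem 3]. Let $m$ be large and even, and take $m$ orthonormal functions on a probability space, each bounded by 1 in absolute value. Then some $m/2-O(\sqrt m)$ of them span a space on which
$$\|f\|_{L_2}\le O\big(\sqrt{\log m}\,(\log\log m)^{5/2}\big)\,\|f\|_{L_1}.$$
Apply this to the columns of $\sqrt m\,W^{\otimes\ell}$, where $m=4^\ell$. We obtain a set $I\subseteq[m]$ with $|I|\ge m/3$ and a number $K=O(\log m)$ such that
$$\|W^{\otimes\ell}u\|_1\ge\sqrt m\,\|u\|_2/K\qquad\text{for all $u$ supported on }I.$$

Consider the following system in $y_0,\dots,y_{2\ell-1}\in\mathbb R^m$:

- $y_0$ vanishes outside $I$;
- $2y_{t+1}=2U_ty_t$ for $0\le t<\ell$;
- $y_{t+1}=y_t$ for $\ell\le t<2\ell-1$.

In a solution, the last $\ell$ vectors equal $W^{\otimes\ell}y_0$. Hence $\|y\|_2=\sqrt{2\ell}\,\|y_0\|_2$ and $\|y\|_1\ge\ell\sqrt m\,\|y_0\|_2/K$. Encode the system by Lemma 3.6, with $m=\Theta(n^r/\log n)$. Then $|\sigma|=O(\ell m)$, $\dim Z_\sigma\ge m/3$, and
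$$\|z\|_2\le O(K/\sqrt{\ell m})\,\|z\|_1\qquad\text{for all }z\in Z_\sigma.\tag{4}$$

A map of distortion at most $D$ is $D$-Lipschitz and invariant under $V_\sigma$. At a point of differentiability, the rows $z_1,\dots,z_M$ of its derivative therefore lie in $Z_\sigma$ and have $\ell_1$ norm at most $D$. They also satisfy
$$\max_i|\langle z_i,g\rangle|\ge\delta(g,0)\ge\|\Pi_\sigma g\|_2/\sqrt{|\sigma|}\qquad\text{for all }g\in\mathbb R^\sigma .$$

Let $g$ be a standard Gaussian vector. The right side has expectation $\Omega(\ell^{-1/2})$. The left side has expectation at most $\sqrt{2\log(2M)}\max_i\|z_i\|_2$. By (4),
$$D^2\log(2M)=\Omega(m/K^2)=\Omega(n^r/\log^3n).\qquad\square$$

## C PROOF OF THE BOUND FOR RANDOM PATTERNS

We use tree-like neighborhoods, as is common for kernels of random sparse matrices [9]. Form the incidence graph between known entries and slices. Call an entry $x$ *good* if the ball of radius $2h$ about it is a tree.

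Let $x$ be good and let $z\in Z_\sigma$. An entry $y$ at depth $2j<2h$ has at least $d-1$ child slices. Each of them sums to zero, so its other entries have total absolute value at least $|z(y)|$. These sets of entries are disjoint. The $\ell_1$ mass of $z$ therefore grows by a factor at least $d-1$ from depth $2j$ to depth $2j+2$. In Lemma 3.3 we may take $\beta_x=(d-1)^{-h}$ for good entries and $\beta_x=1$ for the others.

If $x$ is not good, a path from $x$ closes a cycle within $4h$ steps. This gives distinct known entries $x=x^{(1)},\dots,x^{(s)}$ with $2\le s\le2h$. Each shares a slice with its predecessor, and two slices of $x^{(s)}$ contain earlier entries. The expected number of such sequences of length $s$ is at most
$$tn\cdot(dt)^{s-2}\cdot d^2s^2t/n=s^2(dt)^s\le4h^2\sqrt n .$$
With probability $1-o(1)$, at most $n^{3/4}$ entries are not good and $|\sigma|=(1+o(1))tn$. Then $\dim Z_\sigma\ge|\sigma|-dn\ge tn/3$. Since $(d-1)^h\le n^{1/4}$, Lemma 3.3 gives
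$$tn/3\le L\big(2tn(d-1)^{-h}+n^{3/4}\big)\le3Ltn(d-1)^{-h}.\qquad\square$$

## D UPPER BOUNDS FOR TCA

### D.1 Matrices

View $\sigma$ as a bipartite graph. Full support says that every row is joined to every column by a path of length 1 or 3.

Fix an absent entry $(s,t)$. There is a unique $\theta\in V_\sigma$ with $\langle\theta,g\rangle=g(s,t)$ for all $g\in V$. The prediction at $(s,t)$ is $\langle\theta,f_a\rangle=\langle\theta,a\rangle$. We must show that $\|\theta\|_1=O(\sqrt n)$.

Write $\theta(u,v)=\varphi(u)-\varphi(v)$ for a potential $\varphi$. Let $I_e$ be the interval between the potentials of the ends of edge $e$, and call $\ell_e=|I_e|=|\theta(e)|$ its length. If $\tau$ is not the potential of a vertex, testing $\theta$ against $g(u,v)=\mathbf 1_{\varphi(u)>\tau}-\mathbf 1_{\varphi(v)>\tau}$ gives $\sum_{e:\tau\in I_e}\ell_e\le1$. In particular $\ell_e\le1$. Integrating over $\tau$, and taking $\tau$ just above and below a vertex, gives
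$$\sum_e\ell_e\,|I_e\cap J|\le|J|\ \text{ for every interval }J,\qquad\sum_{e\ni v}\ell_e\le2\ \text{ for every vertex }v.\tag{5}$$

Fix $0<\eta\le1$. Let $E$ be the set of edges with $\eta/2<\ell_e\le\eta$, and let $m=|E|$. We prove that
$$m=O\big(\min\{n\eta^{-1/2},\ \eta^{-3/2}\}\big).\tag{6}$$
Summing $m\eta$ over dyadic $\eta$ then gives $O(\sqrt n)$, because the bounds decay geometrically on both sides of $\eta=1/n$.

**Weights.** Assume $m>0$. Let the *weight* $w(v)$ of a vertex be its degree in $E$. Let $J$ be an interval with $|J|\ge\eta$. An edge of $E$ with an end in $J$ lies in the $\eta$-neighborhood of $J$. By (5), the rows with potential in $J$ have total weight at most
$$\frac{|J|+2\eta}{(\eta/2)^2}\le\frac{12|J|}{\eta^2},\tag{7}$$
and so do the columns. In particular, every weight is at most $12/\eta$.

By (7), the $E$-neighbors of a row $u$ have total weight at most $24/\eta$. At most half of them can have weight above $48/(\eta w(u))$. Thus at least $m/2$ edges $(u,v)\in E$ are *light*, meaning that $w(u)w(v)\le48/\eta$. Every light edge has an end of weight at most $\sqrt{48/\eta}$. Hence $m/2\le2n\sqrt{48/\eta}$, which is the first bound in (6).

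**Two separated sets.** Let $D$ be a median of $w(u)$ over the light edges $(u,v)$, and put $D'=48/(\eta D)$. Both numbers are at least 1. Let $U$ be the set of rows of weight at most $D$, and let $U'$ be the set of columns of weight at most $D'$. Each set has total weight at least $m/4$.

Let $\tau$ and $\tau'$ be weighted medians of $\varphi$ on $U$ and $U'$. Negating $\varphi$ preserves (5) and (7), so we may assume $\tau\le\tau'$. Put $\rho=m\eta^2/192$. If $\rho<\eta$, then $m<192/\eta$ and we are done. Otherwise let $J=[\tau-\rho,\tau]$. By (7), the rows in $J$ have weight at most $m/16$. Therefore each of
$$X=\{u\in U:\varphi(u)<\tau-\rho\},\qquad Y=\{v\in U':\varphi(v)\ge\tau\}$$
has weight at least $m/16$.

**Counting short paths.** Call an edge $e\in\sigma$ *long* if $|I_e\cap J|\ge\rho/3$. By (5), there are at most $9/\rho$ long edges. Their ends on either side of the bipartition have total weight at most $108/(\rho\eta)$. If this exceeds $m/32$, then $m^2=O(\eta^{-3})$ and we are done. Otherwise delete these ends from $X$ and $Y$. Each set keeps weight at least $m/32$.

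Every remaining pair $(u,v)\in X\times Y$ is joined by a path of length at most 3. This path crosses $J$, so it contains a long edge. Neither $u$ nor $v$ is an end of a long edge. The path therefore has the form $u,p,q,v$, with $pq$ long.

We bound the weight of the neighbors of $p$ in $U$. Put $\xi=\eta\sqrt D$. By (7), those with potential within $\xi$ of $\varphi(p)$ have weight at most $24\xi/\eta^2$. By (5), there are at most $2/\xi$ others, each of weight at most $D$. The total is at most $26\sqrt D/\eta$. Likewise, the neighbors of $q$ in $U'$ have weight at most $26\sqrt{D'}/\eta$.

Summing $w(u)w(v)$ over the remaining pairs gives
$$\Big(\frac m{32}\Big)^2\le\frac9\rho\cdot\frac{26^2\sqrt{DD'}}{\eta^2}=O\Big(\frac{\eta^{-9/2}}m\Big).$$
Thus $m=O(\eta^{-3/2})$, which completes the proof of (6). □

### D.2 Tensors

Let $f\in V$. Fix a direction $i$ and a second direction, and partition $[n]^d$ into the $n^{d-2}$ planes $H$ parallel to both. Each plane is a fully supported matrix. By (3) for matrices, $|f|\le3\|f|_{H\cap\sigma}\|_2$ on $H$.

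A slice $x_i=j$ meets every plane in $n$ entries. By Cauchy–Schwarz, the mean of $f$ on this slice has absolute value at most $3n^{1-d/2}\|f\|_2$. Step 2 of Algorithm 1 recovers $f$ from its slice means. Hence
$$|f(x)|\le3(2d-1)\,n^{1-d/2}\|f\|_2\qquad\text{for all }x\in[n]^d.$$
Finally, $\|f_a\|_2\le\|a\|_2\le n^{d/2}\|a\|_\infty$. The sensitivity is therefore at most $3(2d-1)n$. □

## E LOWER BOUNDS FOR TCA

Write $g(X)$ for the mean of $g$ on a set $X$.

**LEMMA E.1.** *Let $\sigma$ be fully supported and let $\emptyset\ne X\subseteq\overline\sigma$. Suppose that $\|a\|_\infty\le1$, $\kappa>0$, and $\langle a,g\rangle=\kappa\,g(X)$ for all $g\in V$. Then for every nonzero $\psi\in V$, TCA has sensitivity at least $\kappa\,\psi(X)^2/\|\psi\|_2^2$.*

PROOF. Since $f_a|_\sigma$ is the orthogonal projection of $a$ onto $V_\sigma$,
$$\kappa f_a(X)=\langle a,f_a\rangle=\|f_a\|_2^2\ge\frac{\langle a,\psi\rangle^2}{\|\psi\|_2^2}=\frac{\kappa^2\psi(X)^2}{\|\psi\|_2^2}.$$
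Some prediction in $X$ is at least $f_a(X)$. □

### E.1 Matrices

Let $K$ be the largest integer with $K^4+K\le n$, and assume $K\ge2$. Form $2K^2$ layers of $K^2$ vertices each, with rows in odd layers and columns in even layers. Divide the layers into $K$ groups of $2K$ consecutive layers. Add a hub row and a hub column to each group, and put all leftover vertices in the first group. The known entries are:

1. all pairs from consecutive layers;
2. each row paired with its group's hub column, and each column paired with its group's hub row;
3. all pairs of a hub row and a hub column.

The pattern has full support. A row $u$ reaches a column $v$ through the hub column of its own group and the hub row of the group of $v$.

Let $h(v)$ be the layer number of $v$. For a vertex outside the layers, use the first layer number of its group. Put $\psi(u,v)=h(v)-h(u)$. The three kinds of entries contribute $O(K^6)$, $O(nK^2)$ and $O(K^2\cdot K^4)$ to $\|\psi\|_2^2$. Thus $\|\psi\|_2^2=O(K^6)$.

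Let $a=(-1)^{i+1}$ between layers $i$ and $i+1$, and let $a=0$ on the other known entries. Let $X$ be the absent block between the first and last layers. For $g\in V$, the alternating sum telescopes to $\langle a,g\rangle=K^4g(X)$. Since $\psi(X)=2K^2-1$, Lemma E.1 gives sensitivity $\Omega(K^2)=\Omega(\sqrt n)$. □

### E.2 Tensors

Let $d\ge3$, let $n$ be large, and put $J=\lfloor\log_2(n/\log^5n)\rfloor$. Let $\mathcal T$ consist of $(0,0,0)$ and the permutations of $(j+1,j,j)$ for $0\le j<J$. Every additive function $G$ of three variables satisfies
$$G(j{+}1,j{+}1,j{+}1)=G(j{+}1,j,j)+G(j,j{+}1,j)+G(j,j,j{+}1)-2G(j,j,j).$$
Iterating gives coefficients $c_\gamma$, independent of $G$, such that
$$G(J,J,J)=\sum_{\gamma\in\mathcal T}c_\gamma G(\gamma),\qquad|c_\gamma|\le2^J.\tag{8}$$

**Indices.** Let $\Gamma$ be the set of sums of at most three numbers from $\{(-2)^j:0\le j\le J\}$, allowing repetitions and the empty sum. Then $|\Gamma|=O(J^3)$. In every direction, reserve one *special* index with value $-s$ for each $s\in\Gamma$. All other indices are *ordinary*.

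In each of the first three directions, choose disjoint classes $0,\dots,J$, each containing $\lfloor n/(2J+2)\rfloor$ ordinary indices. Give class $j$ the value $(-2)^j$, and give all remaining ordinary indices the value 0. Let $\psi(x)$ be the sum of the values of the coordinates of $x$.

The *block* of a triple $\gamma$ consists of the entries with all coordinates ordinary whose first three coordinates lie in the classes $\gamma$. All blocks have the same size $b=\Theta(n^d/\log^3n)$.

**The pattern.** The known entries are:

1. the blocks of the triples in $\mathcal T$;
2. the entries with exactly one special coordinate and $\psi=0$;
3. the entries with at least two special coordinates.

To check full support, let $x$ be absent. If all its coordinates are ordinary, let each $y_i$ be the special index that cancels the values of the other coordinates of $x$. If $x$ has one special coordinate $x_i$, choose $y_i$ in the same way and take any special indices in the other directions. In this case $y_i\ne x_i$, because $\psi(x)\ne0$. In both cases, every vertex of the box other than $x$ is of the second or third kind.

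**The estimate.** On the block of $(0,0,0)$ we have $\psi=3$. On the other known blocks and on entries of the second kind, $\psi=0$. There are $O(J^6n^{d-2})$ entries of the third kind, and $|\psi|=O(2^J)$ on them. Hence
$$\|\psi\|_2^2=9b+O(J^6n^{d-2}4^J)=O(b).$$

Set $a=2^{-J}c_\gamma$ on the block of each $\gamma\in\mathcal T$, and set $a=0$ on the other known entries. Let $X$ be the absent block of $(J,J,J)$. For $g\in V$, the block means form an additive function of $\gamma$, so (8) gives $\langle a,g\rangle=2^{-J}b\,g(X)$. Since $|\psi(X)|=3\cdot2^J$, Lemma E.1 gives sensitivity $\Omega(2^J)=\Omega(n/\log^5n)$. □

## REFERENCES

[1] N. Alon and J. Spencer. 2016. *The Probabilistic Method* (4th ed.). Wiley.

[2] J. Cahill, J. Iverson, and D. Mixon. 2024. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.* 72.

[3] Y. Chen, X. Xi, and C. L. Yu. 2024. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

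[4] S. Dilworth, D. Kutzarova, and M. Ostrovskii. 2023. Cycle spaces: invariant projections and applications to transportation cost. arXiv:2305.12582.

[5] M. Ding, R. Kyng, M. Probst Gutenberg, and P. Zhang. 2022. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011.

[6] N. Dym, H. Lawrence, and J. Siegel. 2024. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69.

[8] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. 2008. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24. arXiv:0801.3556.

[9] V. Guruswami, P. Manohar, and J. Mosheiff. 2022. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. In *CCC*.

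[10] A. Gupta. 2001. Steiner points in tree metrics don't (really) help. In *SODA*.

[11] M. Kadec and M. Snobar. 1971. Some functionals over a compact Minkowski space. *Math. Notes* 10.

[12] J. Kelner and P. Maymounkov. 2011. Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.* 412.

[13] F. Király and L. Theran. 2013. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.

[14] D. Lemire and A. Maclachlan. 2005. Slope One predictors for online rating-based collaborative filtering. In *SIAM Data Mining*.

[15] J. Lindenstrauss. 1964. On nonlinear projections in Banach spaces. *Michigan Math. J.* 11.

[16] A. Newman. 2019. Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.* 62.

[17] T. Nguyen and J. Uhlmann. 2020. Canonical tensor scaling. arXiv:2009.01175.

[18] T. Nguyen and J. Uhlmann. 2023. Tensor completion with provable consistency and fairness guarantees for recommender systems. *ACM Trans. Recomm. Syst.* 1, 3, Article 15. arXiv:2204.01815.

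[19] T. Nguyen and J. Uhlmann. 2023. An admissible shift-consistent method for recommender systems. arXiv:2307.08857.

[20] T. Nguyen and J. Uhlmann. 2023. Imposing consistency properties on blackbox systems with applications to SVD-based recommender systems. arXiv:2307.08760.

[21] U. Rothblum and S. Zenios. 1992. Scalings of matrices satisfying line-product constraints and generalizations. *Linear Algebra Appl.* 175.

[22] A. Schild, S. Rao, and N. Srivastava. 2018. Localization of electrical flows. In *SODA*.
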